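# Approximation Thresholds for Projective Clustering with Outliers or Fixed Orientations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $1\le q<d$. Given a set $S$ of $n$ points in $\mathbb{R}^d$ and an integer $k$, let $w^*$ be the least radius such that $S$ lies within distance $w^*$ of $k$ flats of dimension $q$. We determine, in two settings, how many flats a polynomial-time algorithm needs in order to approximate $w^*$. (i) For every fixed $\varepsilon>0$, it is NP-hard to distinguish sets that lie on $k$ flats from sets in which any $j$ flats miss at least $(e^{-j/k}-\varepsilon)n$ points, for all $j$. This holds already for lines in the plane. (ii) Hence, unless P = NP, the greedy ratio $1-1/e$ for covering the most points by $k$ lines is optimal. Likewise, if a fixed fraction $\rho$ of the points may be discarded, the greedy count of $k\ln(1/\rho)$ flats cannot be reduced by any constant factor, however poorly the radius is approximated. (iii) If the flats must have one of $m\ge3$ fixed rational orientations, then $(m/2+\varepsilon)k$ flats of radius $O(w^*/\varepsilon)$ can be found in polynomial time. Assuming the Unique Games Conjecture and NP $\not\subseteq$ BPP, the factor $m/2$ is optimal for every such family. For axis-parallel flats it equals $\frac12\binom dq$.

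## 1 Introduction

**Problem statement and motivation.** Fix integers $1\le q<d$. The input to the *projective clustering* problem is a set $S$ of $n$ rational points in $\mathbb{R}^d$ and an integer $k$. The goal is to choose $q$-flats $h_1,\dots,h_k$ whose *radius*

$$\max_{p\in S}\ \min_{1\le i\le k} d(p,h_i)$$

is as small as possible. We write $w^*$ for the optimum. It is NP-hard even to decide whether $w^*=0$ [20], so Agarwal and Procopiuc [1] allowed their algorithms more than $k$ flats. We say that an algorithm has *overhead* $\beta$ and *stretch* $\alpha$ if it returns at most $\beta k$ flats of radius at most $\alpha w^*$.

The known bounds on the overhead come from general results on set cover. Flats are very special sets, and a large stretch gives an algorithm further freedom. It is therefore natural to ask whether geometry permits a smaller overhead.

We answer this question for two versions of the problem. In the version *with outliers*, the algorithm may ignore $\rho n$ points, while $w^*$ still refers to all of $S$. In the version *with fixed orientations*, all flats, in the optimum and in the output, are translates of $m$ prescribed subspaces. The latter includes two cases singled out in [1]: slabs with prescribed normals, and the axis-parallel flats used in databases.

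**Previous results.** Agarwal and Procopiuc [1] gave fast algorithms with overhead $O(\log k)$ for strips in the plane and for slabs in $\mathbb{R}^3$. For slabs with $m$ prescribed normals their overhead is $O(\min\{m,d\}\log k)$. When $k$ is a constant, near-linear approximation schemes without overhead are known for lines [2], and for slabs on a polynomially bounded grid [11].

For $w^*=0$ and $d=2$, minimizing the overhead amounts to covering points by few lines. This problem is APX-hard [8, 18], and it was recently shown to be NP-hard to approximate within every constant factor [26]. Dumitrescu and Jiang [10] considered covering as many points as possible by $k$ lines. They proved APX-hardness and noted that nothing better than the greedy ratio $1-1/e$ was known. For arbitrary set systems this ratio is optimal by a theorem of Feige [13], but the sets in his construction have large intersections and cannot be lines. To our knowledge, the gap for lines has remained open. See [5, 7] for other geometric coverage problems, and [12] for tight thresholds for stabbing problems.

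Lines of prescribed directions were studied by Hassin and Megiddo [16] and by Gaur and Bhattacharya [14]. Covering points exactly by flats of $m$ orientations is a special case of vertex cover in $m$-partite $m$-uniform hypergraphs, for which Lovász [19] gave an $m/2$-approximation. For hypergraphs, this ratio is optimal [15] under the Unique Games Conjecture [17], and it is optimal up to an additive 1 unless P = NP [25]. These lower bounds apply directly to hyperplanes with linearly independent normals, since any $m$ such hyperplanes meet. They do not apply directly to lines in the plane or to axis-parallel lines in $\mathbb{R}^d$, where two of the lines through a point determine all the others.

**Our results.** We show that in both versions the bounds for abstract set systems cannot be improved. All our lower bounds hold for any finite stretch, even one that depends on the input.

Our first theorem says that for every fixed $\varepsilon>0$ it is NP-hard to distinguish the following two cases: $k$ flats contain $S$; or, for every $j$, any $j$ flats miss at least $(e^{-j/k}-\varepsilon)n$ points (Theorems 3.5 and 5.1). Given a radius $w\ge w^*$, the greedy algorithm misses at most $e^{-j/k}n$ points after $j$ steps. Thus, unless P = NP, its entire trade-off between flats and outliers is optimal. Taking $j=k$ gives the threshold $1-1/e$ for the problem of [10]. Taking $j/k$ to be a large constant recovers the hardness of covering by lines proved in [26].

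Our second theorem concerns any fixed family of $m\ge3$ rational orientations (Theorem 5.4). Overhead $m/2+\varepsilon$ is achievable with constant stretch. If NP $\not\subseteq$ BPP, then overhead below $m/2-1+1/(2m)$ is impossible for $m\ge4$. If the Unique Games Conjecture also holds, then overhead below $m/2$ is impossible for all $m\ge3$. Under these assumptions the threshold depends only on the number of orientations, and not on their position, on $q$, or on $d$.

Both theorems use one construction. We label the axis-parallel lines of a cube $[A]^m$ by vertices of a hypergraph, and we keep a point if the labels of its $m$ lines form an edge. Each vertex is thereby replaced by many lines. The main task is to show that a solution gains almost nothing by treating lines with the same label differently.

Several ingredients come from earlier work. Replacing each set by many copies in order to shrink intersections is an idea of Kumar, Arya, and Ramesh [18]. Planar projections of high-dimensional grids were used for $\varepsilon$-net lower bounds by Alon [3] and by Balogh and Solymosi [6]. We analyze pseudorandom labelings with the transference theorems of Conlon, Fox, and Zhao [9]. For random labelings we use a variant of the conditioning argument of Montanari [21] and of Raghavendra and Tan [23].

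Section 2 describes the construction and embeds the cube in low dimensions. Section 3 proves the planar coverage theorem. Section 4 shows that a random labeling nearly preserves the size of a minimum cover, up to scaling. Section 5 treats flats in $\mathbb{R}^d$, first unrestricted and then with fixed orientations.

## 2 Preliminaries

Throughout, $m\ge2$ is a constant. An *$m$-graph* $G$ consists of disjoint vertex sets $V_1,\dots,V_m$, each of size $K$, and a nonempty set of edges $E\subseteq V_1\times\dots\times V_m$. Smaller parts can always be padded with isolated vertices. For a vertex set $C$, let $\mathrm{miss}(C)$ be the fraction of edges having no vertex in $C$. We call $C$ a *cover* if $\mathrm{miss}(C)=0$, and we let $\tau(G)$ be the least size of a cover.

Let $[A]=\{1,\dots,A\}$. For $z\in[A]^m$, let $z_{-i}\in[A]^{m-1}$ be obtained by deleting the $i$th coordinate. The *axis line* $\ell_i(z)$, of direction $i$, is the set of all $z'\in[A]^m$ with $z'_{-i}=z_{-i}$. We identify the axis lines of each direction with $[A]^{m-1}$. Let $\mathcal L$ be the set of all $mA^{m-1}$ axis lines.

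A *labeling* $\omega$ assigns a vertex of $V_i$ to each axis line of direction $i$. We set

$$Z_\omega=\{z\in[A]^m \mid (\omega(\ell_1(z)),\dots,\omega(\ell_m(z)))\in E\},\qquad M=\frac{A^{m-1}}{K}.$$

On average a vertex labels $M$ lines. If $C$ is a cover of $G$, then the axis lines with labels in $C$ cover $Z_\omega$.

**Lemma 2.1** *The following injective maps can be computed in time polynomial in $A$, and their coordinates are polynomially bounded.*

*(a) A map $\varphi:[A]^m\to\mathbb{Z}^2$ such that three distinct points have collinear images if and only if they lie on one axis line.*

*(b) For fixed distinct rational $q$-dimensional subspaces $F_1,\dots,F_m$ of $\mathbb{R}^d$, a map $\varphi:[A]^m\to\mathbb{Z}^d$ such that $\varphi(z)-\varphi(z')\in F_j$ if and only if $z'\in\ell_j(z)$.*

**Proof:** In both cases we put $\varphi(z)=\sum_i\lambda_{i,z_i}u_i$, where the $u_i$ are fixed integer vectors and the numbers $\lambda_{i,a}$ are to be chosen. The "if" directions are then immediate. We express the other requirements by asking that $R=A^{O(m)}$ nonzero multilinear polynomials in the $\lambda_{i,a}$ do not vanish. This can be arranged by fixing the variables one at a time. Each polynomial becomes identically zero for at most one value of the current variable, so some value in $\{0,\dots,R\}$ keeps all of them nonzero.

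For (a), take $u_i=(1,i)$. If $z\ne z'$, the first coordinate of $\varphi(z)-\varphi(z')$ is a nonzero polynomial, which takes care of injectivity. Let $z,z',z''$ be distinct and not on one axis line. Put $a_i=\lambda_{i,z'_i}-\lambda_{i,z_i}$ and $b_i=\lambda_{i,z''_i}-\lambda_{i,z_i}$. The three images are collinear if and only if

$$\sum_{i<j}(j-i)(a_ib_j-a_jb_i)=0. \tag{1}$$

Different terms of this sum have no common monomial, so it suffices to find one nonzero term.

At least two coordinates are nonconstant on the triple. For such a coordinate $i$, either its three values are distinct and $(a_i,b_i)$ ranges over $\mathbb{R}^2$, or exactly two of the points agree and $(a_i,b_i)$ ranges over one of the lines $a=0$, $b=0$, $a=b$. Hence all terms of (1) vanish identically only if the same two points agree in every nonconstant coordinate. These two points would then coincide, a contradiction.

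For (b), take $u_i\in F_i\setminus\bigcup_{j\ne i}F_j$. If $z'\notin\ell_j(z)$, then $z_i\ne z'_i$ for some $i\ne j$. Let $\psi$ be a rational linear functional that vanishes on $F_j$ but not at $u_i$. The polynomial $\psi(\varphi(z)-\varphi(z'))$ has a nonzero coefficient at $\lambda_{i,z_i}$, as required. Injectivity follows because $\ell_1(z)\cap\ell_2(z)=\{z\}$. □

In case (a), a line of the plane meets the image of the cube either in the image of an axis line or in at most two points.

## 3 Covering by Lines with Outliers

We first construct $m$-graphs that are hard for all budgets at once. We need this because a set of lines will correspond to a *random* set of vertices, whose size we control only on average. We then construct the labeling and complete the reduction. Every step in this section is deterministic.

### 3.1 Hard hypergraphs

A *label cover* instance consists of a bipartite graph with sides $U,W$, alphabets $\Sigma,\Sigma'$, and a surjection $\pi_{uw}:\Sigma\to\Sigma'$ for each edge $uw$. Its *value* is the largest fraction of edges with $\pi_{uw}(a_u)=b_w$, over all choices of $a_u\in\Sigma$ and $b_w\in\Sigma'$.

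By the PCP theorem [4] and parallel repetition [24], for every $\delta>0$ it is NP-hard to distinguish value 1 from value at most $\delta$. We may assume that the graph is regular on each side, and that the degrees and alphabets depend only on $\delta$ [13]. The next lemma is Feige's reduction [13], in the style of [22], with the dependence on the budget made explicit.

**Lemma 3.1** *For every $\varepsilon>0$ there are constants $m$ and $c$ for which the following problem is NP-hard. Given an $m$-graph $G$, with $K$ a power of 2, and an integer $k_0$ with $K/c\le k_0\le K$, distinguish the case $\tau(G)\le k_0$ from the case in which*

$$\mathrm{miss}(C)\ge e^{-|C|/k_0}-\varepsilon\quad\text{for every vertex set }C. \tag{2}$$

**Proof:** Choose an integer $r\ge2$ with $1/(r-1)\le\varepsilon/3$, and then $B\ge1$ with $(1-1/r)^B\le\varepsilon/3$. Take a label cover instance with $\delta=\varepsilon/(3r^2B^2)$, and let $k_0=|U|$.

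We first build a set system. Its elements are the tuples $(w,u_1,\dots,u_r,x)$, where $w\in W$, the $u_i$ are neighbors of $w$ (repetitions allowed), and $x$ is a function from $\Sigma'$ to $[r]$. There is one set for each pair $(u,a)\in U\times\Sigma$. It contains the above element if $u=u_i$ and $x(\pi_{uw}(a))=i$ for some $i$.

Suppose the value is 1. Then the $k_0$ sets $(u,a_u)$ cover every element, as we see by taking $i=x(b_w)$.

Suppose the value is at most $\delta$, and let $C$ consist of $\beta k_0$ sets. Put $L(u)=\{a\mid (u,a)\in C\}$. For a uniformly random element, let $X=\sum_i|L(u_i)|$. By regularity, $\mathbb{E}X=r\beta$.

Let $\mathcal D$ be the event that the $r$ sets $\pi_{u_iw}(L(u_i))$ are pairwise disjoint. If $w,u_1,\dots,u_r$ satisfy $\mathcal D$, then a random $x$ gives an uncovered element with probability at least $(1-1/r)^X$. By Jensen's inequality, the fraction of uncovered elements is at least

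$$(1-1/r)^{r\beta}-(1-1/r)^B-\Pr[X\le B\text{ and not }\mathcal D]. \tag{3}$$

The first term is at least $e^{-\beta}e^{-\beta/(r-1)}\ge e^{-\beta}-1/(r-1)$.

To bound the last term, let $\sigma$ be the probability that $L(u_1)$ and $L(u_2)$ both have size at most $B$ and have intersecting projections. Give each $u$ a random label from $L(u)$. For each $w$, choose a random neighbor $u'$, and give $w$ the projection of a fresh random member of $L(u')$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $\sigma/B^2$, so $\sigma\le B^2\delta$. The last term of (3) is therefore at most $r^2B^2\delta$, and (3) is at least $e^{-\beta}-\varepsilon$.

It remains to turn the set system into an $m$-graph. Each set has bounded size, and each element lies in a bounded number of sets. We can therefore color the sets greedily with a constant number $m-1$ of colors so that intersecting sets receive different colors. The $m$th color is left unused.

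Each element becomes an edge. Its $i$th vertex is the set of color $i$ containing the element, or a new private vertex if there is no such set. The unused color makes the edges distinct. Since the projections are surjective, every element lies in some set. A private vertex in $C$ can thus be replaced by a set without increasing $|C|$ or $\mathrm{miss}(C)$, which gives (2). There are $O(k_0)$ vertices in all, so we can pad the parts to a suitable common size $K$. □

### 3.2 Labeling the cube

All averages below are over uniform arguments. The *cut norm* of $f:[A]^{m-1}\to\mathbb{R}$ is

$$\|f\|_\square=\max\Big|\,\mathbb{E}_x\, f(x)\prod_{j=1}^{m-1}b_j(x)\Big|,$$

where $b_j$ ranges over the $\{0,1\}$-valued functions that do not depend on $x_j$. In particular, $|\mathbb{E}f|\le\|f\|_\square$.

Let $\nu_1,\dots,\nu_m$ be nonnegative functions on $[A]^{m-1}$. For $z^0,z^1\in[A]^m$, consider the $L=m2^{m-1}$ factors

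$$\nu_i\big((z_j^{s_j})_{j\ne i}\big),\qquad i\in[m],\quad s\in\{0,1\}^{[m]\setminus\{i\}}. \tag{4}$$

We call $(\nu_1,\dots,\nu_m)$ *$\eta$-balanced* if the product of every subset of these factors has average within $\eta$ of 1. This is the linear forms condition of [9]. We use the sparse weak regularity lemma and the counting lemma of that paper in the following form.

**Theorem 3.2 (Conlon, Fox, and Zhao [9, Section 2])** *For every $m$ and $\gamma>0$ there is an $\eta>0$ such that the following holds for every $A$ and every $\eta$-balanced tuple $(\nu_1,\dots,\nu_m)$.*

*(a) If $0\le f\le\nu_i$, then there is a function $g$ with $0\le g\le1$ and $\|f-g\|_\square\le\gamma$.*

*(b) If $0\le f_i\le\nu_i$, $0\le g_i\le1$, and $\|f_i-g_i\|_\square\le\eta$ for all $i$, then*

$$\Big|\,\mathbb{E}_z\prod_i f_i(z_{-i})-\mathbb{E}_z\prod_i g_i(z_{-i})\Big|\le\gamma.$$

The constant $\eta$ does not depend on the maximum of the $\nu_i$. This matters because each label will have density only $1/K$. Given a labeling and a vertex $v\in V_i$, define $\nu_v$ on the axis lines of direction $i$ by $\nu_v(\ell)=K$ if $\omega(\ell)=v$, and $\nu_v(\ell)=0$ otherwise.

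**Lemma 3.3** *Fix $m$ and $0<\eta<1$, and let $K$ be a power of 2. In time polynomial in $K$ we can compute a power of two $A\ge K^m/\eta$ and a labeling such that $(\nu_{v_1},\dots,\nu_{v_m})$ is $\eta$-balanced for every $(v_1,\dots,v_m)\in V_1\times\dots\times V_m$.*

**Proof:** Let $A$ be the least power of 2 exceeding $6m2^LK^{2L+m}/\eta^2$. Identify $\mathcal L$ with a subset of the smallest sufficiently large field of characteristic 2. Choose a random polynomial of degree less than $2L$ over this field, and label each line by the first $\log_2K$ bits of its value. Any $2L$ labels are then independent and uniform.

Fix $v_1,\dots,v_m$ and a subset of the factors (4). Let $P(z^0,z^1)$ be their product and $\bar P$ its average. Then $(\bar P-1)^2$ is the average of

$$(P(z^0,z^1)-1)(P(z^2,z^3)-1) \tag{5}$$

over $z^0,\dots,z^3$. If these four points have distinct values in every coordinate, then the at most $2L$ factors refer to distinct lines. In that case (5) has expectation 0 over the labeling. The remaining quadruples form a fraction at most $6m/A$, and for them (5) is at most $K^{2L}$. By Markov's inequality,

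$$\Pr\big[\,|\bar P-1|>\eta\,\big]\le\frac{6mK^{2L}}{A\eta^2}<\frac1{2^LK^m}.$$

There are $2^LK^m$ conditions, so some polynomial satisfies all of them. Both the number of polynomials and the time needed to test one are polynomial in $K$. □

The next lemma converts an arbitrary set of axis lines into a random set of vertices. Put $N=(A/K)^m$.

**Lemma 3.4** *Fix $m$ and $0<\gamma<1$. Given an $m$-graph with $K$ a power of 2, we can compute in polynomial time a power of two $A\ge K^m/\gamma$ and a labeling $\omega$ with the following properties.*

*(i) Each vertex labels at most $(1+\gamma)M$ lines, and $|Z_\omega|\le(1+\gamma)N|E|$.*

*(ii) For every $T\subseteq\mathcal L$ there is a random vertex set $C$ with $\mathbb{E}|C|\le|T|/M+2\gamma mK$ such that $T$ misses at least $N|E|\,(\mathbb{E}\,\mathrm{miss}(C)-\gamma)$ points of $Z_\omega$.*

**Proof:** Let $\eta_1\le\gamma$ be given by Theorem 3.2 for $\gamma$, and let $\eta_2\le\eta_1$ be given by that theorem for $\eta_1$. Apply Lemma 3.3 with $\eta_2$.

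A vertex $v$ labels $M\,\mathbb{E}\nu_v$ lines. An edge $(v_1,\dots,v_m)$ is the tuple of labels of $N\,\mathbb{E}_z\prod_i\nu_{v_i}(z_{-i})$ points. Both averages are products of factors from (4), so they are within $\gamma$ of 1. This proves (i).

For (ii), let $f_v$ be zero on $T$ and equal to $\nu_v$ elsewhere. By Theorem 3.2(a), there is a function $g_v$ with values in $[0,1]$ and $\|f_v-g_v\|_\square\le\eta_1$. We choose one such function for each vertex and use it for all edges at that vertex.

To generate $C$, pick a uniform point $z\in[A]^m$. Then include each $v\in V_i$ independently with probability $1-g_v(z_{-i})$. If $T$ has $t_v$ lines labeled $v$, then $\mathbb{E}f_v=\mathbb{E}\nu_v-t_v/M$. Hence

$$\Pr[v\in C]=1-\mathbb{E}g_v\le t_v/M+2\gamma,$$

and summing over $v$ gives the bound on $\mathbb{E}|C|$.

The set $C$ misses an edge $e=(v_1,\dots,v_m)$ with probability $\mathbb{E}_z\prod_ig_{v_i}(z_{-i})$. The number of points whose tuple of labels is $e$ and that are missed by $T$ equals $N\,\mathbb{E}_z\prod_if_{v_i}(z_{-i})$. By Theorem 3.2(b), the two averages differ by at most $\gamma$. Summing over the edges completes the proof. □

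### 3.3 The reduction

**Theorem 3.5** *For every fixed $0<\varepsilon<1$, given a set $S$ of $n$ points in $\mathbb{Z}^2$ and an integer $k$, it is NP-hard to distinguish the following two cases.*

*(Yes) Some $k$ lines cover $S$.*

*(No) For every $j\ge0$, any $j$ lines miss at least $(e^{-j/k}-\varepsilon)n$ points of $S$.*

**Proof:** Take an instance $(G,k_0)$ of Lemma 3.1 for $\varepsilon/2$, with constants $m$ and $c$. Choose $\gamma>0$ so that

$$\gamma\,(5\ln(1/\varepsilon)+2mc+2)\le\varepsilon/2 .$$

Compute $\omega$ by Lemma 3.4 and $\varphi$ by Lemma 2.1(a). Output $S=\varphi(Z_\omega)$ and $k=\lfloor(1+\gamma)Mk_0\rfloor$.

If $\tau(G)\le k_0$, then the lines labeled by a minimum cover of $G$ cover $S$. By Lemma 3.4(i), there are at most $k$ of them.

Now assume (2), and consider any $j=\beta k$ lines in the plane. We may suppose that $\beta\le\ln(1/\varepsilon)$, as otherwise there is nothing to prove. Let $T$ be the set of axis lines whose images lie on one of these lines. Let $C$ be the random set given by Lemma 3.4(ii). Then

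$$\mathbb{E}|C|/k_0\le(1+\gamma)\beta+2\gamma mc .$$

By (2) and the convexity of the exponential function,

$$\mathbb{E}\,\mathrm{miss}(C)\ge e^{-\mathbb{E}|C|/k_0}-\frac\varepsilon2\ge e^{-\beta}-\gamma(\beta+2mc)-\frac\varepsilon2 .$$

Each of the other lines contains at most two points of $S$. Since $k_0\le K$ and $A\ge K^m/\gamma$, together they contain at most $2j\le4\beta A^{m-1}\le4\beta\gamma N$ points. The number of missed points is therefore at least

$$N|E|\Big(e^{-\beta}-\frac\varepsilon2-\gamma(5\beta+2mc+1)\Big).$$

Finally, $n\le(1+\gamma)N|E|$, so the fraction of missed points is at least

$$e^{-\beta}-\frac\varepsilon2-\gamma(5\beta+2mc+2)\ge e^{-\beta}-\varepsilon .\qquad\square$$

**Remark 3.6** Exact collinearity is not essential. The points lie in $[0,\Delta]^2$ for a polynomially bounded $\Delta$. Three noncollinear integer points in this square span a triangle of area at least $1/2$, and hence of width greater than $1/(2\Delta)$. Now move each point by at most $\xi\le1/(8\Delta)$. In the Yes case, $k$ strips of width $2\xi$ cover the new set. The conclusion of the No case holds for strips of width $1/(4\Delta)$.

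## 4 Covering All Points by Axis Lines

Even when $T$ covers $Z_\omega$, the set $C$ of Lemma 3.4 may miss a small fraction of the edges. It may therefore be much smaller than a cover of $G$. In this section we show that a fully random labeling avoids this loss.

We write $H$ for entropy, $I$ for mutual information, and $D(\cdot\,\|\,\cdot)$ for relative entropy, all with natural logarithms. For random variables $Y_\ell$ and a set $R$ of indices, $Y_R$ denotes $(Y_\ell)_{\ell\in R}$. The following variant of the arguments in [21, 23] shows that revealing a few variables at random leaves little dependence among the others.

**Lemma 4.1** *Let $X$ and $Y_\ell$, for $\ell\in\mathcal L$, be random variables with finite ranges. Let $B_1,\dots,B_t\subseteq\mathcal L$ be pairwise disjoint sets of size at most $b$, and let $0<\eta\le1/2$. Independently of these variables, choose $p$ uniformly from $[\eta,2\eta]$, and form $R$ by including each $\ell\in\mathcal L$ independently with probability $p$. Then*

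$$\sum_{j=1}^t\mathbb{E}_R\,I(X;Y_{B_j}\mid Y_R)\le\eta^{-b}H(X).$$

**Proof:** For a fixed $p$, put $\Phi(p)=\mathbb{E}_R H(X\mid Y_R)$ and $\iota_\ell(p)=\mathbb{E}_R I(X;Y_\ell\mid Y_{R\setminus\{\ell\}})$. Differentiating with respect to the inclusion probability of each index gives

$$-\Phi'(p)=\sum_{\ell\in\mathcal L}\iota_\ell(p).$$

Write $B_j=\{\ell_1,\dots,\ell_s\}$ and $R_a=R\cup\{\ell_1,\dots,\ell_{a-1}\}$. By the chain rule,

$$I(X;Y_{B_j}\mid Y_R)=\sum_{a=1}^s I(X;Y_{\ell_a}\mid Y_{R_a})\le\sum_{a=1}^s I(X;Y_{\ell_a}\mid Y_{R_a\setminus\{\ell_a\}}).$$

The inequality holds because the $a$th term on the left is zero when $\ell_a\in R_a$, and equals the $a$th term on the right otherwise.

The set $R_a$ is distributed as $R$ conditioned on an event of probability $p^{a-1}\ge\eta^{b-1}$. The expectation of the $a$th term is thus at most $\eta^{1-b}\iota_{\ell_a}(p)$. Since the sets $B_j$ are disjoint, the total over all $j$ is at most $-\eta^{1-b}\Phi'(p)$. Its average over $p$ is $\eta^{-b}(\Phi(\eta)-\Phi(2\eta))\le\eta^{-b}H(X)$. □

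Let $\kappa(\omega)$ be the least number of axis lines that cover $Z_\omega$.

**Theorem 4.2** *Fix $m\ge2$ and $0<\varepsilon\le1/10$. For every $m$-graph $G$ we can compute an integer $A$, polynomially bounded in $K$, such that a uniformly random labeling satisfies*

$$(1-4\varepsilon)M\tau(G)\le\kappa(\omega)\le(1+\varepsilon)M\tau(G)$$

*with probability at least $0.99$.*

**Proof:** Write $\tau=\tau(G)\ge1$, and set

$$\theta=\frac{\varepsilon}{K},\qquad \eta=\frac{\varepsilon^2}{m^2K^2\ln(2K)},\qquad A=\Big\lceil\frac{m\ln(2K)}{\varepsilon\,\theta^m\eta^{m-1}}\Big\rceil .$$

Using the lines labeled by a minimum cover shows that $\mathbb{E}\kappa\le M\tau$. We will prove that $\mathbb{E}\kappa\ge(1-3\varepsilon)M\tau$.

These two bounds suffice. Relabeling a line changes $Z_\omega$ only on that line, so it changes $\kappa$ by at most 1. By McDiarmid's inequality,

$$\Pr[\,|\kappa-\mathbb{E}\kappa|>\varepsilon M\,]\le2\exp\Big(-\frac{2\varepsilon^2A^{m-1}}{mK^2}\Big)<0.01 .$$

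For each $\omega$, fix a set $T=T(\omega)$ of $\kappa(\omega)$ axis lines covering $Z_\omega$. Let $Y_\ell$ record the label of $\ell$ and whether $\ell\in T$, so that $H(Y_\ell)\le\ln(2K)$. Choose $R$ as in Lemma 4.1, and let $\Omega=(R,Y_R)$ be the revealed information. Let $z$ be an independent uniform point of the cube.

*The lines through a typical point are nearly independent.* Let $P$ be the joint distribution of $Y_{\ell_1(z)},\dots,Y_{\ell_m(z)}$ given $z$ and $\Omega$. Let $Q$ be the product of its $m$ marginals. By the chain rule,

$$\mathbb{E}\,D(P\|Q)\le\mathbb{E}_z\sum_{i=1}^m\mathbb{E}_R\,I\big(Y_{\ell_i(z)};(Y_{\ell_j(z)})_{j\ne i}\mid Y_R\big).$$

Fix a line $\ell$ of direction $i$. As $z$ runs over $\ell$, the sets $\{\ell_j(z)\mid j\ne i\}$ are pairwise disjoint, because two lines share at most one point. Apply Lemma 4.1 with $X=Y_\ell$ and $b=m-1$, and sum over all lines $\ell$. This gives

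$$\mathbb{E}\,D(P\|Q)\le\frac{mA^{m-1}}{A^m}\,\eta^{1-m}\ln(2K)\le\varepsilon\theta^m. \tag{6}$$

*The labels remain nearly uniform.* Let $\delta_\ell$ be the total variation distance between the distribution of $\omega(\ell)$ given $\Omega$ and the uniform distribution. Since the labels are independent, for each fixed $R$ we have

$$\sum_\ell I(\omega(\ell);Y_R)\le I(\omega;Y_R)\le|R|\ln(2K).$$

We also have $\mathbb{E}|R|\le2\eta|\mathcal L|$. By the inequalities of Pinsker and Jensen, the average of $\mathbb{E}\delta_\ell$ over all lines is at most $\sqrt{\eta\ln(2K)}$. Therefore

$$\mathbb{E}\sum_{i=1}^m\delta_{\ell_i(z)}\le m\sqrt{\eta\ln(2K)}=\frac{\varepsilon}{K}. \tag{7}$$

*A typical point yields a cover of $G$.* Given $z$ and $\Omega$, let $C$ contain each vertex $v\in V_i$ for which

$$\Pr[\,\omega(\ell_i(z))=v\text{ and }\ell_i(z)\notin T\mid z,\Omega\,]<\theta .$$

Suppose that $C$ misses an edge $(v_1,\dots,v_m)$. Let $\mathcal E$ be the event that, for every $i$, the line $\ell_i(z)$ has label $v_i$ and is not in $T$. Then $Q(\mathcal E)\ge\theta^m$. On the other hand, $P(\mathcal E)=0$, since on this event $z$ would be an uncovered point of $Z_\omega$. It follows that

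$$D(P\|Q)\ge-\ln(1-Q(\mathcal E))\ge\theta^m .$$

By (6), the set $C$ is therefore a cover with probability at least $1-\varepsilon$. In particular, $\mathbb{E}|C|\ge(1-\varepsilon)\tau$.

By the definitions of $C$ and $\delta_\ell$,

$$\sum_{i=1}^m\Pr[\ell_i(z)\in T\mid z,\Omega]\ge|C|\Big(\frac1K-\theta\Big)-\sum_{i=1}^m\delta_{\ell_i(z)} .$$

The left side has expectation $\mathbb{E}\kappa/A^{m-1}=\mathbb{E}\kappa/(KM)$. Taking expectations and using (7), we obtain

$$\mathbb{E}\kappa\ge M\big((1-\varepsilon)^2\tau-\varepsilon\big)\ge(1-3\varepsilon)M\tau .\qquad\square$$

## 5 Extensions to Higher Dimensions

### 5.1 Covering with arbitrary flats

**Theorem 5.1** *Fix $1\le q<d$ and $0<\varepsilon<1$. Given $n$ points in $\mathbb{Z}^d$ and an integer $k$, it is NP-hard to distinguish the case in which $k$ flats of dimension $q$ contain all the points from the case in which, for every $j$, any $j$ such flats miss at least $(e^{-j/k}-\varepsilon)n$ of them.*

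**Proof:** Take an instance $(S,k)$ of Theorem 3.5 for $\varepsilon/2$. If $q\ge2$, let $\Gamma$ consist of $\lceil2(q-1)k\ln(1/\varepsilon)/\varepsilon\rceil$ integer points on the moment curve in $\mathbb{R}^{q-1}$. If $q=1$, let $\Gamma$ be the single point of $\mathbb{R}^0$. In both cases, a proper affine subspace of $\mathbb{R}^{q-1}$ contains at most $q-1$ points of $\Gamma$. Output

$$S'=S\times\Gamma\times\{0\}\subset\mathbb{R}^2\times\mathbb{R}^{q-1}\times\mathbb{R}^{d-q-1}.$$

In the Yes case, the products of the $k$ lines with $\mathbb{R}^{q-1}\times\{0\}$ cover $S'$.

In the No case, consider $j$ flats, where we may assume $j\le k\ln(1/\varepsilon)$. For $p\in S$, call $\{p\}\times\mathbb{R}^{q-1}\times\{0\}$ the *fiber* of $p$. The fibers of three noncollinear points span a flat of dimension $q+1$. Hence the points whose fibers lie in one $q$-flat are collinear.

It follows that for at least an $e^{-j/k}-\varepsilon/2$ fraction of the points of $S$, no chosen flat contains the fiber. In each such fiber, the flats together contain at most $j(q-1)\le\varepsilon|\Gamma|/2$ points of $S'$. □

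**Corollary 5.2** *Fix $1\le q<d$, and assume that P $\ne$ NP.*

*(a) For no fixed $\varepsilon>0$ can the largest number of input points on $k$ flats of dimension $q$ be approximated in polynomial time within a factor $1-1/e+\varepsilon$.*

*(b) Fix $0<\rho<1$ and $\beta<\ln(1/\rho)$. No polynomial-time algorithm that discards at most $\rho n$ points has overhead $\beta$ and finite stretch.*

**Proof:** For (a), take $j=k$ in Theorem 5.1, applied with $\varepsilon/2$. For (b), apply the theorem with $\varepsilon<e^{-\beta}-\rho$. In the Yes case $w^*=0$, so the algorithm returns at most $\beta k$ flats that contain all but $\rho n$ points. In the No case there are no such flats. □

### 5.2 Covering with flats of fixed orientations

Fix a family $\mathcal F=\{F_1,\dots,F_m\}$ of $m\ge2$ distinct rational $q$-dimensional subspaces of $\mathbb{R}^d$. In this subsection every flat, including those that define $w^*$, is a translate of a member of $\mathcal F$.

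We use three known results on $m$-graphs.

- A cover of size at most $(m/2)\tau(G)$ can be computed in polynomial time [19].
- For $m\ge4$ and $1<g<m/2-1+1/(2m)$, given $G$ and $t$, it is NP-hard to distinguish $\tau(G)\le t$ from $\tau(G)>gt$ [25].
- Under the Unique Games Conjecture, the same holds for $m\ge3$ and $1<g<m/2$ [15].

As usual, vertex weights in these reductions are removed by replicating vertices. We begin with the upper bound, which combines Lovász's algorithm with a shifted grid.

**Lemma 5.3** *For every fixed $0<\varepsilon<1$ there is a polynomial-time algorithm with overhead $m/2+\varepsilon$ and stretch $O(1/\varepsilon)$. The hidden constant depends only on $\mathcal F$.*

**Proof:** For each $i$, choose a rational linear map $\pi_i:\mathbb{R}^d\to\mathbb{R}^{d-q}$ with kernel $F_i$. There is a constant $c_0$ such that

$$d(x,F_i)/c_0\le\|\pi_ix\|_\infty\le c_0\,d(x,F_i)\qquad\text{for all }x\text{ and }i.$$

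Choose an integer $J=O(1/\varepsilon)$ with $(m/2)(1+1/J)^{d-q}\le m/2+\varepsilon$.

We try every value $w=\|\pi_i(p-p')\|_\infty$, for $p,p'\in S$ and $i\in[m]$, and every shift $s\in\{0,\dots,J-1\}^{d-q}$. Tile $\mathbb{R}^{d-q}$ by half-open cubes of side $Jw$ with a corner at $ws$. If $w=0$, the cells are single points. Form an $m$-graph whose $i$th part consists of the cells meeting $\pi_i(S)$. Each point of $S$ contributes the edge formed by the cells of its $m$ images.

Run Lovász's algorithm on this $m$-graph. Among the covers found that have size at most $(m/2+\varepsilon)k$, select one with the smallest $w$. For each of its cells in part $i$, output the translate of $F_i$ through an input point that $\pi_i$ maps into that cell. The radius is at most $c_0Jw$.

To bound $w$, partition $S$ into the clusters of an optimal solution. Project each cluster by the map that belongs to its flat, and let $w_0$ be the largest $\ell_\infty$-diameter of these projections. Then $w_0\le2c_0w^*$, and $w_0$ is one of the values tried.

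For $w=w_0$, a random shift cuts a projected cluster at most once in each coordinate. These cuts occur independently, each with probability at most $1/J$. Hence some shift gives an $m$-graph with a cover of size at most $(1+1/J)^{d-q}k$, and for that shift Lovász's algorithm returns at most $(m/2+\varepsilon)k$ cells. The selected $w$ is thus at most $w_0$, and the radius is at most $2c_0^2Jw^*$. □

**Theorem 5.4** *Let $\mathcal F$ be any fixed family of $m\ge3$ distinct rational $q$-dimensional subspaces of $\mathbb{R}^d$. For every fixed $0<\varepsilon<1$, overhead $m/2+\varepsilon$ with stretch $O(1/\varepsilon)$ can be achieved in polynomial time. If NP $\not\subseteq$ BPP, then no polynomial-time algorithm has finite stretch and constant overhead $\beta$ in either of the following cases:*

*(a) $m\ge4$ and $\beta<m/2-1+1/(2m)$;*

*(b) the Unique Games Conjecture holds and $\beta<m/2$.*

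**Proof:** The first assertion is Lemma 5.3. Suppose there is an algorithm as in (a) or (b), where we may assume $\beta\ge1$. Choose $g>\beta$ for which the gap problem on $m$-graphs is NP-hard. Choose $\varepsilon'\le1/10$ with $(1-4\varepsilon')g>(1+\varepsilon')\beta$.

Given $(G,t)$, draw a labeling as in Theorem 4.2 with parameter $\varepsilon'$. Let $\varphi$ be the map of Lemma 2.1(b), and run the algorithm on

$$S=\varphi(Z_\omega),\qquad k=\lfloor(1+\varepsilon')Mt\rfloor .$$

Accept if it returns at most $\beta k$ flats of radius zero.

A translate of $F_i$ that meets the image of the cube meets it in the image of one axis line. The least number of permitted flats that contain $S$ is therefore exactly $\kappa(\omega)$. Assume that the bounds of Theorem 4.2 hold, which happens with probability at least $0.99$. If $\tau(G)\le t$, then $\kappa(\omega)\le k$, so $w^*=0$ and we accept. If $\tau(G)>gt$, then $\kappa(\omega)>\beta k$ and we reject. This places NP in BPP. □

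Under the two assumptions of part (b), the threshold is thus $m/2$ for planar strips with $m\ge3$ prescribed rational slopes. For fixed $d\ge3$, it is $d/2$ for axis-parallel cylinders and $\frac12\binom dq$ for axis-parallel $q$-flats.

## 6 Conclusions

Under the stated complexity assumptions, we have found the exact overhead of projective clustering with a fixed fraction of outliers, and with a fixed family of orientations. In both cases it equals the bound for the corresponding abstract covering problem, and no finite stretch lowers it.

Our theorems keep $\rho$ and $m$ constant. They therefore do not decide whether the overhead $O(\log k)$ of [1] is optimal when arbitrary strips must cover every point. It also remains open whether the labeling in Theorem 4.2 can be constructed deterministically. This would replace the assumption NP $\not\subseteq$ BPP in Theorem 5.4 by P $\ne$ NP.
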